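\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\PP}{{\bf P}}
\DeclareMathOperator{\E}{{\bf E}}
\DeclareMathOperator{\Var}{{\bf Var}}
\DeclareMathOperator{\Cov}{{\bf Cov}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\newcommand{\iid}{\mbox{i.i.d.\frenchspacing}}
\newcommand{\I}{\mathbb I}
\newcommand{\const}{\mathrm{const}}

\begin{document}

\begin{center}
\LARGE\textbf{On the asymptotic normality of finite population $L$-statistics with arbitrary weights}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
We ask for which populations the asymptotic normality of an $L$-statistic can be decided with no assumption on the size, sign or smoothness of its weights. For smooth finite populations sampled without replacement, a single Lindeberg-type condition on the partial sums of the weights is necessary and sufficient. For \iid{} samples with finite variance, and for populations of quantiles with sampling fraction bounded away from one, this criterion is valid for all trimmed weights if and only if the density is positive and has locally finite Fisher information. For a population of size $N$ drawn at random from such a density, it is valid if and only if the sample size is $o(N^{2/3})$.
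\end{abstract}

\noindent\textbf{MSC classes:} 62E20, 62G30, 62D05

\section{Introduction and results}\label{s:1}

Most central limit theorems for $L$-statistics of independent and identically distributed (\iid{}) observations assume that the weights come from a regular weight function, see Stigler \cite{S_1974} and the necessary and sufficient conditions of Mason and Shorack \cite{MS_1992}. Chernoff \emph{et al.} \cite{ChGJ_1967} and Stigler \cite{S_1969} admit general arrays of weights, but their conditions involve absolute values of the weights and so limit the cancellation between them. A criterion for all real weights was found by Hecker \cite{He_1976} for the uniform distribution. For samples drawn without replacement, \v Ciginas \cite{C_2012} proved asymptotic normality for H\"older weight functions. He also showed that smoothness of the population can compensate for the two jumps of the weight function of a trimmed mean. Here we ask how far such compensation goes: \emph{which populations allow the weights to be completely arbitrary?}

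Let $x_1\leq\dots\leq x_N$ be the values of a finite population, and let $X_{1:n}\leq\dots\leq X_{n:n}$ be the order statistics of a simple random sample of size $n<N$ drawn without replacement. For real weights $c_1,\dots,c_n$, not all zero, put
\begin{equation*}
L_n=\frac1n\sum_{j=1}^n c_jX_{j:n},\qquad
F_n(x)=\PP\big\{L_n-\E L_n\leq x\sqrt{\Var L_n}\big\}.
\end{equation*}
The population, the sample size and the weights vary along a sequence, whose index we omit. We always assume that $n_*=\min\{n,N-n\}\to\infty$. We call $L_n$ asymptotically normal if $\sup_x|F_n(x)-\Phi(x)|\to0$, where $\Phi$ is the standard normal distribution function. Write
\begin{equation*}
m=n+1,\qquad M=N+1,\qquad \rho=1-m/M,\qquad h=\sqrt{\rho/m}.
\end{equation*}
Then $h\to0$ and $mh=\sqrt{m\rho}\to\infty$. We include \iid{} samples as the case $N=\infty$, $\rho=1$.

The weights enter the results only through their centered partial sums
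\begin{equation*}
A_k=A_k(c)=\sum_{j>k}c_j-\frac1m\sum_{j=1}^n jc_j,\qquad 0\leq k\leq n.
\end{equation*}
Thus $c_j=A_{j-1}-A_j$ and $\sum_kA_k=0$. Let $|A|$ be the Euclidean norm of $(A_0,\dots,A_n)$. Our criterion is the following analogue of the Erd\H{o}s--R\'enyi condition \cite{ER_1959}, imposed on the weights instead of the population: for every $\varepsilon>0$,
\begin{equation}\label{lind}
|A|^{-2}\sum_{k=0}^n A_k^2\,\I\{|A_k|>\varepsilon\sqrt\rho\,|A|\}\to0.
\end{equation}
If $\liminf\rho>0$, it reduces to $\max_k|A_k|=o(|A|)$, which is Hecker's condition.

The first theorem is about deterministic populations. Put $x_0=2x_1-x_2$ and $x_M=2x_N-x_{N-1}$, and define the spacing function
\begin{equation*}
d(u)=M(x_{i+1}-x_i)\quad\text{for}\quad i/M\leq u<(i+1)/M,\quad 0\leq i\leq N.
\end{equation*}
For $N=\infty$ we assume here that the quantile function is absolutely continuous, and $d$ is its derivative. Let $\omega_1$ and $\omega_2$ be the moduli of smoothness in $L^2[0,1]$:
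\begin{align*}
\omega_1^2(d,h)&=\sup_{0<s\leq h}\int_0^{1-s}\big(d(u+s)-d(u)\big)^2\,du,\\
\omega_2^2(d,h)&=\sup_{0<s\leq h}\int_0^{1-2s}\big(d(u+2s)-2d(u+s)+d(u)\big)^2\,du.
\end{align*}

\begin{thm}\label{t:smooth}
Suppose that, for some constants $0<b_1\leq b_2<\infty$,
\begin{equation}\label{smooth}
b_1\leq d\leq b_2,\qquad \omega_1(d,h)=O(h),\qquad \omega_2(d,h)=o(h).
\end{equation}
Then $\Var L_n\asymp\rho n^{-4}|A|^2$ uniformly over all real weights, and $L_n$ is asymptotically normal if and only if \eqref{lind} holds.
\end{thm}

\noindent Both theorems of \cite{C_2012} assume that $n\Var L_n$ stays away from zero, which there also keeps $n/N$ away from one. Neither restriction is needed in Theorem \ref{t:smooth}. For example, the weights $c_j=(-1)^j$ give an asymptotically normal statistic, although $n\Var L_n\asymp\rho n^{-2}$. The difference $X_{j+l:n}-X_{j:n}$, $l\leq n/2$, is asymptotically normal if and only if $l\rho\to\infty$.

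The smoothness condition of \cite{C_2012}, in its strongest form, says that $d$ is bounded. Condition \eqref{smooth} asks for one more derivative, and the second theorem shows that this derivative is needed. Let $F$ be a distribution function with quantile function $Q$. We call $F$ \emph{regular} if it is concentrated on an open interval on which it has a positive, locally absolutely continuous density $f$ with $f'^2/f$ locally integrable. Equivalently, $Q$ has on $(0,1)$ a positive, locally absolutely continuous derivative $q$ with $q'$ locally square integrable. We call a sequence of weights \emph{trimmed} if, for some fixed $t>0$, we have $c_j=0$ unless $t\leq j/m\leq1-t$.

\begin{thm}\label{t:fisher}
Let $F$ have finite variance. Let $x_i=Q(i/M)$, $1\leq i\leq N$, or let $N=\infty$ and the observations be \iid{} from $F$. Fix any sequence of sizes with $\liminf\rho>0$. The following statements are equivalent:
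\begin{itemize}
\item[\rm(a)] $L_n$ is asymptotically normal for all trimmed weights satisfying \eqref{lind};
\item[\rm(b)] for trimmed weights, $L_n$ is asymptotically normal if and only if \eqref{lind} holds;
\item[\rm(c)] $F$ is regular.
\end{itemize}
Moreover, {\rm(c)} implies {\rm(b)} without the restriction on $\rho$.
\end{thm}

\noindent Thus, for trimmed weights, Hecker's criterion holds unchanged for the normal, exponential and Laplace distributions. For $q(u)=1+|u-1/2|^\delta$, $\delta>0$, it holds exactly when $\delta>1/2$. The Fisher information appears for the following reason. If it is infinite, some combinations of sample quantiles have a variance much smaller than their weights suggest. A single added spacing, too small to affect \eqref{lind}, then dominates the statistic.

It is remarked in \cite{C_2012} that the smoothness condition used there should hold for most populations. The third theorem treats the corresponding question for arbitrary weights. Let the population consist of $N$ \iid{} values from $F$. Its spacings are irregular, so the answer depends on how closely the sample examines them. The weights may depend on the population and may be randomized, with a non-random trimming level $t$. The population and the weights are fixed before the sample is drawn, and $F_n$ is conditional on them.

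\begin{thm}\label{t:random}
Let $F$ be regular and have finite variance, and let the population be drawn from $F$.
\begin{itemize}
\item[\rm(i)] Let $n=o(N^{2/3})$. Then, for any trimmed weights, $\sup_x|F_n(x)-\Phi(x)|\to0$ in probability if and only if \eqref{lind} holds in probability.
\item[\rm(ii)] Let $\liminf nN^{-2/3}>0$. Then there are trimmed weights that satisfy \eqref{lind} in probability, but for which no subsequence of $\sup_x|F_n(x)-\Phi(x)|$ tends to zero in probability.
\end{itemize}
\end{thm}

\noindent The threshold is the same for all regular $F$, including the uniform distribution. In (ii) we find the limit laws explicitly; they contain an occupation functional of the Brownian bridge. We do not treat untrimmed weights for unbounded populations, and we do not claim that \eqref{smooth} is necessary for a general sequence of populations.

\section{Proofs}\label{s:2}

Write $T=T(c)=nL_n$ and $\gamma=\sqrt\rho/m=h/\sqrt m$. By $\|\cdot\|$ we denote the norm of $L^2[0,1]$, by $\sd$ the standard deviation, and by $C$ positive constants that do not depend on $n$, $N$ or the weights. Terms that do not depend on the sample are denoted by $\const$. Inequalities are meant for sufficiently large $n_*$.

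Let $R_1<\dots<R_n$ be the indices of the sampled values, and let $U_j=R_j/M$. For $N=\infty$, let $U_j$ be uniform order statistics. Put $U_0=0$, $U_m=1$ and
\begin{equation*}
u_k=k/m,\qquad \xi_k=U_k-u_k,\qquad D_k=U_{k+1}-U_k.
\end{equation*}
The vector $(MD_0,\dots,MD_n)$ is uniformly distributed over the compositions of $M$ into $m$ positive parts. This is a shifted Dirichlet--multinomial law, see, e.g., Rodr\'iguez \cite{R_2026}. For $N=\infty$ the vector $D$ is uniform on the simplex. In both cases the gaps $D_k$ are exchangeable, and
\begin{equation}\label{var}
\sum_{j=1}^nc_jU_j=\sum_{k=0}^nA_kD_k+\const,\qquad
\Var\sum_{k=0}^na_kD_k=\frac{m\gamma^2}{m+1}\sum_{k=0}^n(a_k-\bar a)^2,
\end{equation}
where $\bar a$ is the mean of the $a_k$. Let $\tilde D_0,\dots,\tilde D_n$ be \iid{} with $\PP\{M\tilde D_k=l\}=(1-\rho)\rho^{l-1}$, $l\geq1$, or exponential with mean $1/m$ if $N=\infty$. They have mean $1/m$ and variance $\gamma^2$. The law of $D$ is that of $\tilde D$ given $\sum_k\tilde D_k=1$. This representation is classical, see Le Cam \cite{LC_1958} and Holst and Rao \cite{HR_1981}. The first two lemmas give the consequences that we need, uniformly in the sampling fraction.

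\begin{lem}\label{l:gaps}
{\rm(a)} If $\phi\geq0$ depends on at most $2m/3$ coordinates, then $\E\phi(D)\leq C\E\phi(\tilde D)$.

{\rm(b)} For $r\geq2$ we have $\E D_k^r\leq C_rm^{-r}$ and $\E|\xi_k|^r\leq C_rh^r$. For any vector $b$,
\begin{equation*}
\Var\sum_kb_k(\xi_{k+1}^2-\xi_k^2)\leq Ch^2\gamma^2|b|^2.
\end{equation*}

{\rm(c)} For any vector $b$ and any $g\in L^2[0,1]$,
\begin{equation*}
\E\Big(\sum_kb_k\int_{U_k}^{U_{k+1}}g(u)\,du\Big)^2\leq\frac2m|b|^2\|g\|^2.
\end{equation*}
\end{lem}

\begin{proof}
(a) The density of $l\leq2m/3$ coordinates of $D$ with respect to those of $\tilde D$ is at most
\begin{equation*}
\max_s\PP\Big\{\sum_{k<m-l}\tilde D_k=s\Big\}\Big/\PP\Big\{\sum_{k<m}\tilde D_k=1\Big\}.
\end{equation*}
The variable $M\sum_{k<m-l}\tilde D_k$ has a log-concave law on the integers with standard deviation at least $Mh/\sqrt3$. So the numerator is at most $C/(Mh)$. The denominator equals $\frac mM\binom Mm(1-\rho)^m\rho^{M-m}$, which is of order $1/(Mh)$ by Stirling's formula. For $N=\infty$ the same argument applies to gamma densities.

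(b) We have $\E|\tilde D_k-1/m|^r\leq C_r\rho m^{-r}$. The moment bounds follow from (a), Rosenthal's inequality and $m\rho\geq1$; for $k>m/2$ we first reverse the order of the gaps. By the same reversal it suffices to prove the variance bound for the sum over $k\leq m/2$. Put $\delta_k=\tilde D_k-1/m$ and $\tilde\xi_k=\sum_{l<k}\delta_l$. The variables
\begin{equation*}
\tilde\xi_{k+1}^2-\tilde\xi_k^2-\gamma^2=2\tilde\xi_k\delta_k+\delta_k^2-\gamma^2
\end{equation*}
are martingale differences with second moments at most $C(h^2\gamma^2+\rho m^{-4})\leq Ch^2\gamma^2$. Now apply (a) to the square of their weighted sum.

(c) By the Cauchy--Schwarz inequality, the square is at most $|b|^2\int_0^1 g^2(u)D(u)\,du$, where $D(u)$ is the length of the gap covering $u$. The distance from $u$ to either end of this gap is stochastically at most $U_1$. Hence $\E D(u)\leq2/m$.
\end{proof}

\begin{lem}\label{l:linear}
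Let $\sum_ka_k=0$ and $|a|=1$. Then $\gamma^{-1}\sum_ka_kD_k$ converges in law to $N(0,1)$ if and only if \eqref{lind} holds with $a$ in place of $A$.
\end{lem}

\begin{proof}
We first replace $D$ by $\tilde D$, adapting the coupling idea of H\'ajek \cite{H_1960}. Let $N<\infty$. Start a P\'olya urn with one ball of each of $m$ colours. When it contains $l$ balls, the colour counts $G_k(l)$ form a uniform composition of $l$. The sequence $Y_l=\sum_ka_kG_k(l)/l$ is a martingale, and $\E Y_l^2=(1/m-1/l)/(m+1)$ by \eqref{var}. Let $\tilde M$ be independent of the urn and distributed as $M\sum_k\tilde D_k$. We may take $D=G(M)/M$ and $\tilde D=G(\tilde M)/M$. Since $\tilde M\geq m$,
\begin{equation*}
\E(Y_{\tilde M}-Y_M)^2=\frac{\E|1/M-1/\tilde M|}{m+1}\leq\frac{\E|\tilde M-M|}{Mm^2}\leq\frac h{m^2}=o(\gamma^2).
\end{equation*}
Here $Y_M=\sum_ka_kD_k$ and $Y_{\tilde M}=\sum_ka_k\tilde D_k/\sum_k\tilde D_k$. For $N=\infty$ these two expressions have the same law. As $\sum_k\tilde D_k\to1$ in probability, it remains to consider $\gamma^{-1}\sum_ka_k\tilde D_k$.

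This variable is infinitely divisible, because $M\tilde D_k$ has L\'evy measure with masses $\rho^l/l$ at $l\geq1$. The logarithm of its characteristic function is
\begin{equation}\label{kolm}
\E\frac{e^{isJ}-1-isJ}{J^2},\qquad J=\frac{a_\kappa V}{\sqrt\rho},
\end{equation}
where $\kappa$ and $V$ are independent, $\PP\{\kappa=k\}=a_k^2$ and $\PP\{V=(1-\rho)l\}=l\rho^{l-1}(1-\rho)^2$. For $N=\infty$ the same holds with $V$ of density $ve^{-v}$. If $J\to0$ in probability, then \eqref{kolm} tends to $-s^2/2$. The converse follows from the real part at $s=1$. Finally, $\E V\leq2$ and $\E V^{-1}=1$. So $J\to0$ in probability if and only if $a_\kappa/\sqrt\rho\to0$ in probability, which is \eqref{lind}.
\end{proof}

\begin{lem}\label{l:local}
Let $c_j=0$ unless $t\leq u_j\leq1-t$. Let two ordered populations have bounded second moments and coincide at all $i$ with $t/2\leq i/M\leq1-t/2$. Then their statistics $T$ and $T'$, computed from the same ranks, satisfy $\E(T-T')^2=o(\gamma^2|A|^2)$ uniformly in $c$. The same holds for $N=\infty$ and quantile functions that coincide on $[t/2,1-t/2]$.
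\end{lem}

\begin{proof}
Let $\mathcal E$ be the event that $U_j\notin[t/2,1-t/2]$ for some $j$ with $t\leq u_j\leq1-t$. Outside $\mathcal E$ we have $T=T'$. Let $X_1,\dots,X_n$ be the observations in the order of drawing. Hoeffding's inequality \cite{Ho_1963}, which holds also without replacement, shows that the conditional probability of $\mathcal E$ given any one draw is at most $Ce^{-n/C}$. For the relevant $j$ we have $X_{j:n}^2\leq(tm)^{-1}\sum_iX_i^2$, and also $\sum_j|c_j|\leq2\sqrt m\,|A|$. Therefore $\E T^2\I\{\mathcal E\}\leq Cme^{-n/C}|A|^2$, and likewise for $T'$. It remains to note that $\gamma^2\geq m^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:smooth}]
First, we smooth $d$. By the equivalence of $\omega_2$ and the $K$-functional \cite[Chapter 6, Theorem 2.4]{DL_1993}, there is a function $e$ on $[0,1]$, with absolutely continuous derivative, such that
\begin{equation}\label{kfun}
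\|d-e\|+h^2\|e''\|\leq C\omega_2(d,h)=o(h).
\end{equation}
Taylor's formula, applied forwards and backwards, gives $h\|e'\|\leq2\omega_1(e,h)+h^2\|e''\|=O(h)$. So the functions $e$ are uniformly H\"older of order $1/2$. Using $\|d-e\|\to0$ and $\sup e'^2\leq\|e'\|^2+2\|e'\|\|e''\|$, we obtain
\begin{equation}\label{ebounds}
b_1/2\leq e\leq2b_2,\qquad\|e'\|\leq C,\qquad\sup e'^2=o(1/h).
\end{equation}
Put $e_k=e(u_k)$, and let $a=A(ce)$ be the vector of centered partial sums of the weights $c_je_j$.

Second, we show that, uniformly in the weights,
\begin{equation}\label{linear}
\Var\Big(T-\sum_ka_kD_k\Big)=o(\gamma^2|A|^2).
\end{equation}
Summation by parts gives
\begin{equation}\label{parts}
T=\sum_{k=0}^nA_k\int_{U_k}^{U_{k+1}}d(u)\,du+\const.
\end{equation}
By Lemma \ref{l:gaps}(c) and \eqref{kfun}, we may replace $d$ by $e$ here. With $s_k=m(e_{k+1}-e_k)$,
\begin{equation}\label{taylor}
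\int_{U_k}^{U_{k+1}}e(u)\,du=(e_{k+1}\xi_{k+1}-e_k\xi_k)+\frac{s_k}2(\xi_{k+1}^2-\xi_k^2)+r_k+\const,
\end{equation}
where $r_k$ is the integral of $e(u)-e_k-s_k(u-u_k)$ over $[U_k,U_{k+1}]$. Multiply \eqref{taylor} by $A_k$ and sum. Since $\xi_0=\xi_m=0$, the first terms give $\sum_jc_je_j\xi_j=\sum_ka_kD_k$. By Lemma \ref{l:gaps}(b) and \eqref{ebounds}, the second terms give a variable with variance at most $Ch^2\gamma^2|A|^2\sup e'^2=o(\gamma^2|A|^2)$.

To bound $r_k$, put $w_k=|\xi_k|+D_k+1/m$. Since $s_k$ is a value of $e'$ on $[u_k,u_{k+1}]$,
\begin{equation*}
r_k^2\leq D_k^2w_k^2\Big(\int_{|v-u_k|\leq w_k}|e''(v)|\,dv\Big)^2
\leq2D_k^2w_k^3\int_0^1\frac{1+w_k^2/h^2}{1+(v-u_k)^2/h^2}\,e''(v)^2\,dv.
\end{equation*}
By Lemma \ref{l:gaps}(b) and $1/m\leq h$, we have $\E D_k^2w_k^3(1+w_k^2/h^2)\leq Cm^{-2}h^3$. Also, $\sum_k(1+(v-u_k)^2/h^2)^{-1}\leq Cmh$. Hence
\begin{equation*}
\E\Big(\sum_kA_kr_k\Big)^2\leq|A|^2\sum_k\E r_k^2\leq C|A|^2m^{-1}h^4\|e''\|^2=o(\gamma^2|A|^2),
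\end{equation*}
and \eqref{linear} follows.

Third, we compare $a$ with $A$. Another summation by parts gives
\begin{equation}\label{compare}
a_l=e_lA_l+v_l-\frac1m\sum_{k=0}^n(e_kA_k+v_k),\qquad v_l=\sum_{k=l}^{n-1}A_k(e_{k+1}-e_k).
\end{equation}
Since $\sum_k(e_{k+1}-e_k)^2\leq\|e'\|^2/m$, we get
\begin{equation}\label{close}
\max_l|a_l-e_lA_l|\leq Cm^{-1/2}|A|,
\end{equation}
and so $|a|\leq C|A|$. The function $1/e$ is also bounded and has a derivative bounded in $L^2$. The same argument, applied to $1/e$ and the weights $c_je_j$, gives $|A|\leq C|a|$. Because $m^{-1/2}=o(\sqrt\rho)$, \eqref{close} shows that $|a_l|\asymp|A_l|$ whenever one of these numbers exceeds $\varepsilon\sqrt\rho\,|A|$. Thus \eqref{lind} holds for $a$ if and only if it holds for $A$. The theorem follows from \eqref{var}, \eqref{linear} and Lemma \ref{l:linear}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fisher}]
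Assume (c), and let the weights be trimmed at level $t$. The populations have bounded second moments, since $Q$ is monotone and square integrable. Change $Q$ outside $[t/4,1-t/4]$ by continuing $q$ as a constant on each side. Then $q$ is positive and continuous on $[0,1]$, and $\|q'\|<\infty$. For the changed population,
\begin{equation*}
\|d-q\|\leq C/M=o(h),\qquad\omega_1(q,h)\leq h\|q'\|,\qquad\omega_2(q,h)\leq h\,\omega_1(q',h)=o(h).
\end{equation*}
So \eqref{smooth} holds, and (b) follows from Theorem \ref{t:smooth} and Lemma \ref{l:local}. Clearly (b) implies (a).

Now assume (a). It holds along every subsequence too, because at the remaining indices we may use the sample median. Fix $0<t<1/4$, and call $j$ central if $t\leq u_j\leq1-t$. Constants may depend on $t$. Recall that $X_{j:n}=Q(U_j)$, and put $\beta_j=\Cov(X_{j:n},U_j)/\Var U_j$.

First, we consider one central order statistic, following Smirnov \cite{Sm_1949}. For it $|A_k|\leq1$ and $|A|^2=j(m-j)/m$, so \eqref{lind} holds and $\sd U_j\asymp h$. By (a) and Lemma \ref{l:linear}, the standardized versions of $X_{j:n}$ and $U_j$ tend in law to $N(0,1)$ along any sequence of central $j$. The former is a non-decreasing function of the latter, namely a rescaled $Q$. This function must therefore tend to the identity locally uniformly. The quantile functions of both standardized variables converge to $\Phi^{-1}$ in $L^2$, so their correlation tends to one. Consequently $\beta_j>0$ and, uniformly in central $j$, with $l=\lceil mh\rceil$,
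\begin{equation}\label{smirnov}
\sd(X_{j:n}-\beta_jU_j)=o(\beta_jh),\qquad Q(u_{j+l})-Q(u_j)=(1+o(1))\,\beta_j\,l/m.
\end{equation}

Second, we show that a central spacing $\Delta_j=X_{j+1:n}-X_{j:n}$ is not asymptotically normal along any subsequence. Suppose it is. Since $\Delta_j\geq0$, we then have $\E\Delta_j/\sd\Delta_j\to\infty$, so $\Delta_j/\E\Delta_j\to1$ in probability. The likelihood ratios of $(U_{j+1},U_{j+2})$ and of $(U_j,U_{j+2})$ with respect to $(U_j,U_{j+1})$, at the point $(u,v)$, are
\begin{equation*}
\frac{u-j/M}{j}\,\Lambda\quad\text{and}\quad\Big(v-u-\frac1M\Big)\Lambda,\qquad\text{where}\quad\Lambda=\frac{n-j-1}{1-v-(n-j-1)/M}.
\end{equation*}
Under either of the first two laws, $v-u=O_P(1/m)$ and the denominator of $\Lambda$ equals $\rho(1-u_j)+o_P(1)$. As $\liminf\rho>0$, each ratio is bounded in probability under the law in its numerator. So both laws are contiguous to that of $(U_j,U_{j+1})$. Hence $\Delta_{j+1}/\E\Delta_j\to1$ and $(\Delta_j+\Delta_{j+1})/\E\Delta_j\to1$ in probability, a contradiction.

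We also need a lower bound for $\Var\Delta_j$. By exchangeability of the gaps, $\E(U_k\,|\,U_j)$ is an affine function of $U_j$. Thus $X_{j:n}-\beta_jU_j$ is uncorrelated with every $U_k$. Using \eqref{var} and the general inequality $|A(c)|^2\geq c_j^2/2$, we get
\begin{equation}\label{spacing}
\Var\Delta_j\geq\Var(\beta_{j+1}U_{j+1}-\beta_jU_j)\geq\gamma^2\beta_j^2/4.
\end{equation}

Third, let $\beta$ be the maximum of $\beta_j$ over central $j$. We claim that, along any subsequence and for any trimmed weights satisfying \eqref{lind},
\begin{equation}\label{lower}
\liminf\frac{\sd T}{\gamma\beta|A|}>0.
\end{equation}
If not, normalize so that $|A|=1$, and pass to a subsequence on which $\sd T\leq\alpha^2\gamma\beta$ with $0<\alpha\to0$. Take a central $j$ with $\beta_j=\beta$, and consider the $L$-statistic $T+\alpha\Delta_j$. Its centered partial sums differ from $A$ by a vector of norm at most $\alpha$. So it satisfies \eqref{lind} and is asymptotically normal. But $\sd T=o(\sd(\alpha\Delta_j))$ by \eqref{spacing}. Then $\Delta_j$ is asymptotically normal, which is impossible. This proves \eqref{lower}.

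Apply \eqref{lower} to the central order statistic with the smallest $\beta_j$. By \eqref{smirnov}, it gives $\beta_j\asymp\beta$ for all central $j$. Summing the second relation in \eqref{smirnov}, we find that $Q(v)-Q(u)\asymp\beta(v-u)$ for any fixed $t<u<v<1-t$ and all large $n$, with constants independent of $u$ and $v$. Therefore $\beta\asymp1$, and $Q$ is bi-Lipschitz on $(t,1-t)$. At each point $\tau$ of this interval where $q(\tau)=Q'(\tau)$ exists, \eqref{smirnov} yields $\beta_{\lfloor m\tau\rfloor}\to q(\tau)$.

Finally, put $g=1/q$ and take such points $\tau_1<\dots<\tau_r$. Let $B_0=B_r=0$ and
\begin{equation*}
B_s=\frac{g(\tau_{s+1})-g(\tau_s)}{\tau_{s+1}-\tau_s}\quad(1\leq s<r),\qquad
I=\sum_{s=1}^{r-1}B_s^2(\tau_{s+1}-\tau_s).
\end{equation*}
Apart from two end terms, $I$ is Ogawa's information of $r$ sample quantiles \cite{O_1951}. Suppose that $I>0$. Put $j_s=\lfloor m\tau_s\rfloor$, and consider
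\begin{equation*}
T=\sum_{s=1}^r(B_{s-1}-B_s)\,g(\tau_s)\,X_{j_s:n}.
\end{equation*}
By \eqref{smirnov}, it differs from $\sum_{s<r}B_s(U_{j_{s+1}}-U_{j_s})$ by a variable with standard deviation $o(h)$. Hence $\Var T\leq h^2(I+o(1))$ by \eqref{var}. The weights of $T$ sum to $I$, so $A_k-A_{k'}=I$ whenever $k<j_1$ and $k'\geq j_r$. Thus $|A|^2\geq tmI^2/4$, while $\max_k|A_k|$ stays bounded. It follows that
\begin{equation*}
\frac{\max_k|A_k|}{|A|}\to0,\qquad\limsup\frac{\sd T}{\gamma|A|}\leq\frac2{\sqrt{tI}}.
\end{equation*}
If $I$ were unbounded over the choices of $\tau_1,\dots,\tau_r$, a diagonal sequence of these statistics would contradict \eqref{lower}. So $I$ is bounded. By F.~Riesz's criterion, $g$ coincides almost everywhere on $(t,1-t)$ with an absolutely continuous function whose derivative is square integrable. Since $g$ is bounded away from zero and infinity, the same is true of $q$. The Lipschitz function $Q$ is an integral of $q$, and $t$ is arbitrary. This proves (c).
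\end{proof}

\begin{proof}[Proof of Theorem \ref{t:random}]
Write $x_i=Q(V_i)$, where $V_1<\dots<V_N$ are uniform order statistics, $V_0=0$ and $V_M=1$. Change $Q$ outside $[t/4,1-t/4]$ as in the previous proof, with $t=1/4$ in case (ii). With probability tending to one, Lemma \ref{l:local} applies to the original and the changed populations. So we may assume that $q$ is positive and continuous on $[0,1]$ and that $\|q'\|<\infty$. We put $x_0=Q(0)$ and $x_M=Q(1)$. Below, $\E$ and $\Var$ refer to the sample only, while $\E_*$ and $O_P$ refer to the population and the weights.

Represent $V_{i+1}-V_i=\eta_i/S$, where $\eta_0,\dots,\eta_N$ are independent standard exponential variables and $S$ is their sum. Put $y_i=\eta_i-1$ and $q_i=M(Q((i+1)/M)-Q(i/M))$. For some $V_i^*\in[V_i,V_{i+1}]$,
\begin{equation*}
M(x_{i+1}-x_i)=q_i+q_iy_i+z_i,\qquad z_i=\eta_i\big(q(V_i^*)M/S-q_i\big).
\end{equation*}
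Let $\delta=\max_i|V_i-i/M|+1/M=O_P(M^{-1/2})$. Then
\begin{equation*}
\sum_i(q(V_i^*)-q_i)^2\leq2\delta\sum_i\int_{|v-i/M|\leq\delta}q'(v)^2\,dv\leq2\delta(2M\delta+1)\|q'\|^2=O_P(1).
\end{equation*}
Since $M/S-1=O_P(M^{-1/2})$ and $\max_i\eta_i=O_P(\log M)$, we get $\sum_iz_i^2=O_P(\log^2M)$.

Let $K_i$ be the number of ranks $R_1,\dots,R_n$ not exceeding $i$. As in \eqref{parts},
\begin{equation}\label{three}
T=T_0+T_1+T_2+\const,\qquad T_1=\frac1M\sum_{i=0}^Nq_iy_iA_{K_i},\qquad T_2=\frac1M\sum_{i=0}^Nz_iA_{K_i}.
\end{equation}
Here $T_0$ is the statistic with the same weights and ranks for the population $Q(i/M)$, to which Theorem \ref{t:smooth} applies. By Lemma \ref{l:gaps}(c),
\begin{equation}\label{T2}
\sup_c|A|^{-2}\E T_2^2=O_P\big((mM)^{-1}\log^2M\big).
\end{equation}

First, we prove (i). Now $\rho\to1$ and $\gamma\sim1/m$. Put $Z_k=\sum_iq_iy_i\I\{K_i=k\}$, and let $\Sigma$ be the matrix with entries $\E Z_kZ_l$. For all weights,
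\begin{equation}\label{HS}
\E T_1^2\leq M^{-2}|A|^2(\tr\Sigma^2)^{1/2}.
\end{equation}
Draw a second, independent sample from the same population, and mark its quantities by primes. Then
\begin{equation*}
\tr\Sigma^2=\E\Big(\sum_kZ_kZ'_k\Big)^2=\E\Big(\sum_{i,l}q_iq_ly_iy_l\I\{K_i=K'_l\}\Big)^2.
\end{equation*}
The $y_i$ are \iid{} and centered, have a finite fourth moment, and are independent of the ranks. Therefore
\begin{equation*}
\E_*\tr\Sigma^2\leq C\E H^2+C\E\sum_{i,l}\I\{K_i=K'_l\},\qquad H=\sum_i\I\{K_i=K'_i\}.
\end{equation*}
The double sum equals $M^2\sum_kD_kD'_k$ and has mean $M^2/m$.

We show that $\E H^2\leq CM^2/m$ as well. By reversal, it suffices to count the $i$ with $K_i=K_i'\leq m/2$. This count depends only on the gaps with indices $k\leq m/2$ of the two samples. By Lemma \ref{l:gaps}(a), we may therefore take $K$ and $K'$ to be independent Bernoulli counting processes with success probability $m/M$. The random walk $K_i-K'_i$ is at zero with probability at most $C(1+im/M)^{-1/2}$. By the Markov property, the number of its visits to zero up to time $M$ has second moment at most
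\begin{equation*}
2\Big(\sum_{i=0}^M\PP\{K_i=K'_i\}\Big)^2\leq CM^2/m.
\end{equation*}
The number of $i>M$ with $K_i\leq m/2$ is at most $M(\sum_{k\leq m/2}\tilde D_k-1)^+$, which has second moment at most $M^2m\gamma^2\leq M^2/m$. This proves the bound for $\E H^2$.

Thus $\tr\Sigma^2=O_P(M^2/m)$. From \eqref{three}--\eqref{HS} and Theorem \ref{t:smooth},
\begin{equation*}
\sup_c\frac{\Var(T-T_0)}{\Var T_0}=O_P\Big(\frac{m^{3/2}+m\log^2M}{M}\Big)=o_P(1).
\end{equation*}
Passing to almost surely convergent subsequences and applying Theorem \ref{t:smooth} to $T_0$, we obtain (i).

Second, we prove (ii). We choose weights that follow the irregularities of the population at the scale $h$. Let $\psi(z)=(1-|z|)^+$ and $\chi(u)=\psi(6u-3)$, and define
\begin{equation*}
B_k=\frac{\chi(u_k)}{\sqrt{Mh}}\sum_{l=0}^Ny_l\,\psi\Big(\frac{l/M-u_k}h\Big),\qquad c_j=B_{j-1}-B_j.
\end{equation*}
These weights are trimmed at level $1/4$, and $A_k=B_k-\bar B$. Formulas \eqref{compare} and \eqref{three} remain true with $B$ in place of $A$; this changes $T_1$ and $T_2$ only by constants. The $B_k$ are centered and have bounded fourth moments, and $\E_*B_k^2=\frac23\chi^2(u_k)+o(1)$ uniformly in $k$. Moreover, $B_k$ and $B_l$ are independent if $|k-l|>2mh$. So, for any non-random vector $w$,
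\begin{equation}\label{mdep}
\E_*\Big(\sum_kw_kB_k\Big)^2+\E_*\Big(\sum_kw_k(B_k^2-\E_*B_k^2)\Big)^2\leq Cmh|w|^2.
\end{equation}
In particular, $\bar B\to0$ and $|A|^2/m\to\frac23\|\chi\|^2$ in probability. Condition \eqref{lind} holds in probability, because its left side is at most $\sum_kA_k^4/(\varepsilon^2\rho|A|^4)=O_P(1/(m\rho))$.

Put $\theta_n=(Mh^3)^{-1/2}\geq(m^{3/2}/M)^{1/2}$. Any subsequence has a further subsequence on which $\theta_n\to\theta\in(0,\infty]$, and we work on that one. We shall normalize $T$ by
\begin{equation*}
h(1+\theta_n)=h+(Mh)^{-1/2}\geq M^{-1/3}.
\end{equation*}
By \eqref{T2}, $\Var T_2=O_P(M^{-1}\log^2M)$, so $T_2$ is negligible. The error from Lemma \ref{l:local} is negligible too, since $\gamma|A|=O_P(h)$.

For given ranks, $M\sqrt{Mh}\,T_1$, written with $B$, is a quadratic form in the $y_i$. Its matrix has bounded entries, of which at most $CM^2h$ are non-zero. So its variance over the $y_i$ is at most $CM^2h$. Separating its mean, we get
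\begin{equation*}
T_1=h\theta_n(W_n+\zeta_n),\qquad
W_n=\frac1M\sum_{i=0}^Nq_i\,\chi\Big(\frac{K_i}m\Big)\psi\Big(\frac{i/M-K_i/m}h\Big),\qquad\E_*\E\zeta_n^2\leq Ch.
\end{equation*}

For $T_0$ we use \eqref{linear} and \eqref{compare}. The functions $e$ there are non-random and equicontinuous, and $\|e-q\|\to0$, so $e\to q$ uniformly. By \eqref{mdep}, $\E_*v_l^2\leq Ch$. Hence, by \eqref{var},
\begin{equation*}
\Var(T_0-hY_n)=o_P(h^2),\qquad Y_n=\frac1h\sum_ke_kB_k\Big(D_k-\frac1m\Big).
\end{equation*}
Furthermore, in probability,
\begin{equation}\label{coef}
\frac1m\sum_ke_k^2B_k^2\to\sigma^2:=\frac23\|q\chi\|^2,\qquad
\max_j\frac1m\Big|\sum_{k<j}e_kB_k\Big|\to0,\qquad
\frac1{m^2\rho}\sum_kB_k^4\to0.
\end{equation}
The first two limits follow from \eqref{mdep}. For the maximum we apply it on a finite grid of values of $j/m$, and use the Cauchy--Schwarz inequality between the grid points.

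Pass to a subsequence on which all these limits in probability hold almost surely, and fix a realization for which they hold. Let $\mathbb B$ be a Brownian bridge and $Z$ an independent standard normal variable. By \eqref{var}, \eqref{coef}, Lemma \ref{l:linear} and the Cram\'er--Wold device,
\begin{equation*}
(Y_n,\xi_{j_1}/h,\dots,\xi_{j_r}/h)\to(\sigma Z,\mathbb B(\tau_1),\dots,\mathbb B(\tau_r))
\end{equation*}
in law whenever $j_s/m\to\tau_s\in(0,1)$. Since $\{K_i\geq j\}=\{U_j\leq i/M\}$ and $1/m=o(h)$, the same is true with $\xi_{j_s}/h$ replaced by $(i_s/M-K_{i_s}/m)/h$, where $i_s=\lfloor M\tau_s\rfloor$. Write $W_n$ as an integral over $\tau\in(0,1)$; the integrand is bounded. By Fubini's theorem and dominated convergence, for every real $s$ and integer $r\geq0$,
\begin{equation*}
\E e^{isY_n}W_n^r\to\E e^{is\sigma Z}W^r,\qquad W=\int_0^1q(\tau)\chi(\tau)\psi(\mathbb B(\tau))\,d\tau.
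\end{equation*}
As the $W_n$ are uniformly bounded, $(Y_n,W_n)\to(\sigma Z,W)$ in law. We conclude that
\begin{equation*}
\frac{T-\E T}{h(1+\theta_n)}\to\frac{\sigma Z+\theta(W-\E W)}{1+\theta}
\end{equation*}
in law, where the limit is $W-\E W$ if $\theta=\infty$.

The variable $W$ is bounded. It is not constant: it vanishes when $\mathbb B\geq1$ on $[1/3,2/3]$, it is positive when $\sup|\mathbb B|<1$, and both events have positive probability. By Cram\'er's decomposition theorem, the limit is non-degenerate and not normal. By the convergence of types theorem, $F_n$ does not converge to $\Phi$ for this realization. Every subsequence thus has a further subsequence along which asymptotic normality fails almost surely, which proves (ii).
\end{proof}

\end{document}
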